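# A Short Proof of Local Quadratic Convergence of the Basis-Aligned Newton Correction at Nondegenerate Solutions of Nonlinear Eigenvector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Werner, and Bai recently proposed a basis-aligned Newton correction for unitarily invariant nonlinear eigenvector problems (NEPv) and proved its local quadratic convergence. Their proof constructs an exact correction by inverting the orthonormalization step, and then tracks perturbations through that step. We give a shorter proof that needs no exact correction. After a change of basis, the plain difference between the solution and the iterate satisfies the correction equation up to second order, by Taylor's formula and the inequality $1-\cos\theta\le\theta^2/2$. We assume that the coefficient matrix has a Lipschitz continuous derivative near the solution and that a reduced linear operator is injective there. As in the original theorem, the eigenvalue approximation must agree with the Rayleigh quotient to within the order of the subspace error. The original assumptions imply ours.

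**Keywords:** nonlinear eigenvector problem, Newton's method, basis alignment, canonical angles, quadratic convergence

## 1 Introduction

Let $1\le k<n$, and let $H:\mathbb C^{n,k}\to\mathbb C^{n,n}$ take Hermitian values. The associated nonlinear eigenvector problem (NEPv) asks for $X\in\mathbb C^{n,k}$ and $\Lambda\in\mathbb C^{k,k}$ such that

$$
H(X)X=X\Lambda,\qquad X^HX=I_k. \tag{1}
$$

This paper concerns the unitarily invariant case, where

$$
H(XQ)=H(X)\quad\text{for every }X\in\mathbb C^{n,k}\text{ and every unitary }Q\in\mathbb C^{k,k}. \tag{2}
$$

Discretized Kohn–Sham and Gross–Pitaevskii equations are familiar examples. By (2), each solution lies in a family of solutions $(XQ,Q^H\Lambda Q)$. The Jacobian of (1) is therefore singular at a solution, and the classical Newton theorem does not apply.

There are several ways around this singularity. Werner [9] works with the singular system and uses Zeng's theory for nonisolated zeros [10]. Jarlebring and Upadhyaya [4] study Newton-type methods when $H$ is invariant under all nonsingular changes of basis. If (1) comes from an energy functional, one can use Riemannian Newton methods; see, e.g., [1]. For constant $H$, block Newton methods with a linear normalization are well established; see, e.g., [5].

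For the general problem, Lu, Werner, and Bai [6] compute a correction $E$ with $X^HE=0$ and orthonormalize $X+E$. Their main theorem [6, Thm. 1] states that, under suitable assumptions, the correction operator is invertible at the solution and one step reduces the subspace error quadratically. The proof, which is the only one we know of, first writes the solution as the orthonormalization of $X+E_*$ and then compares $E$ with $E_*$. Sprecher's direct proof for the Riemannian Newton method [8] has the same plan, with a retraction in place of the orthonormalization. In both proofs the solution must be pulled back through a nonlinear map, and the error must then be pushed forward again.

Our aim is to remove these two passages. If the basis $X$ is chosen so that $X^HX^*$ is Hermitian, where $X^*$ is the solution, then $\Delta=X^*-X$ satisfies

$$
X^H\Delta=-\tfrac12\,\Delta^H\Delta .
$$

Thus $\Delta$ violates the constraint $X^HE=0$ only to second order, and $E$ can be compared with $\Delta$ itself.

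The ingredients have precedents. The choice of basis is the orthogonal Procrustes alignment [3], which is also used in [6]. Schneider, Rohwedder, Neelov, and Blauert [7, Lem. 3] showed, in an analysis of gradient methods, that the difference of two suitably chosen bases is orthogonal to one of the subspaces up to second order. That a second-order defect in a Newton equation is harmless is a basic principle of inexact Newton methods [2].

**Contributions.**

- We prove the full statement of [6, Thm. 1] from the singular value decomposition (SVD), Taylor's formula, and the continuity of matrix inversion. The simplification lies in the convergence estimate. For invertibility we keep the short null-space argument of [6].
- Under the same assumptions on the solution, the argument also gives local quadratic convergence of the repeated update of both $X$ and $\Lambda$.

**Organization.** Section 2 recalls the correction. Section 3 states and proves the theorem, compares the proof with the original one, and treats repeated corrections. Section 4 concludes.

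**Notation.** We write $\mathbb U^{n,k}=\{X\in\mathbb C^{n,k}:X^HX=I_k\}$. The norm $\|\cdot\|$ is the spectral norm, and the norm of a pair of matrices is the sum of their norms. All spaces are regarded as real vector spaces, and $\mathbf DH(X)[E]$ is the real Fréchet derivative of $H$ at $X$ applied to $E$.

For $X,Y\in\mathbb U^{n,k}$, the diagonal matrix $\Theta(Y,X)$ contains the canonical angles. These lie in $[0,\pi/2]$, and their cosines are the singular values of $Y^HX$. If $[X,X_\perp]$ is unitary, then $Y^HX_\perp X_\perp^HY=I-Y^HXX^HY$, so

$$
\sin\|\Theta(Y,X)\|=\|X_\perp^HY\|. \tag{3}
$$

## 2 Basis-Aligned Newton Correction

Let $F(X,\Lambda):=H(X)X-X\Lambda$ be the residual of the NEPv. Wherever $H$ is differentiable,

$$
\mathbf DF(X,\Lambda)[E,D]=\mathbf DH(X)[E]X+H(X)E-E\Lambda-XD. \tag{4}
$$

Given $(X,\Lambda)\in\mathbb U^{n,k}\times\mathbb C^{k,k}$, the method of [6] determines $(E,D)\in\mathbb C^{n,k}\times\mathbb C^{k,k}$ from the correction equation

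$$
\mathcal L(X,\Lambda)[E,D]:=
\begin{bmatrix}\mathbf DF(X,\Lambda)[E,D]\\ -X^HE\end{bmatrix}
=-\begin{bmatrix}F(X,\Lambda)\\ 0\end{bmatrix}. \tag{5}
$$

The new basis is $\operatorname{orth}(X+E)$, where $\operatorname{orth}(A):=A(A^HA)^{-1/2}$. Since $X^HE=0$, the update reads

$$
X_{\rm next}=(X+E)(I+E^HE)^{-1/2},\qquad \Lambda_{\rm next}=\Lambda+D. \tag{6}
$$

For real problems, the operator $\mathcal L$ at a solution already occurs in [9, Lem. 3], where its invertibility is a hypothesis.

## 3 Local Convergence Analysis

### 3.1 Assumptions and Main Theorem

Fix a solution $(X^*,\Lambda^*)$ of (1), so that $\Lambda^*={X^*}^HH(X^*)X^*$. Choose $X_\perp^*$ with $[X^*,X_\perp^*]$ unitary, and put $\Lambda_\perp^*:={X_\perp^*}^HH(X^*)X_\perp^*$.

**Assumption 1.**

(i) On some neighborhood of $X^*$, the derivative $\mathbf DH$ exists and is Lipschitz continuous.

(ii) The solution is *nondegenerate*, meaning that the following $\mathbb R$-linear operator on $\mathbb C^{n-k,k}$ is injective:

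$$
\mathcal Q^*(Z):={X_\perp^*}^H\,\mathbf DH(X^*)[X_\perp^*Z]\,X^*+\Lambda_\perp^*Z-Z\Lambda^*. \tag{7}
$$

Assumption 1 of [6] consists of (i), an eigengap for $H(X^*)$, and the requirement that $\mathcal Q^*$ be self-adjoint and positive definite. A positive definite operator is injective, so the next theorem contains [6, Thm. 1].

**Theorem 1 (Local quadratic convergence; cf. [6, Thm. 1]).** *Let $H$ satisfy (2), and let Assumption 1 hold at the solution $(X^*,\Lambda^*)$.*

*(a) The operator $\mathcal L(X^*,\Lambda^*)$ is a bijection of $\mathbb C^{n,k}\times\mathbb C^{k,k}$.*

*(b) For every $c\ge0$ there are $\delta,C>0$ with the following property. If $X\in\mathbb U^{n,k}$ and $\Lambda\in\mathbb C^{k,k}$ satisfy*

$$
\theta:=\|\Theta(X,X^*)\|\le\delta
\qquad\text{and}\qquad
\|\Lambda-X^HH(X)X\|\le c\,\theta, \tag{8}
$$

*then (5) has a unique solution, and $\|\Theta(X_{\rm next},X^*)\|\le C\theta^2$.*

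*Proof.* For item (a), let $\mathcal L(X^*,\Lambda^*)[E,D]=0$. The lower block forces $E=X_\perp^*Z$ for some $Z$, and ${X_\perp^*}^H$ times the upper block is then $\mathcal Q^*(Z)$. Hence $Z=0$ and $E=0$. The upper block reduces to $X^*D=0$, so $D=0$. The operator is injective on a finite-dimensional space, and thus bijective.

For item (b), all $\mathcal O$-constants depend only on $H$, $X^*$, and $c$. By (2), we have $F(XQ,Q^H\Lambda Q)=F(X,\Lambda)Q$ identically for each unitary $Q$. So $(E,D)$ solves (5) at $(X,\Lambda)$ exactly when $(EQ,Q^HDQ)$ solves it at $(XQ,Q^H\Lambda Q)$. This change of basis affects neither (8) nor $\operatorname{range}(X+E)$. Taking $Q=UV^H$ from an SVD $X^HX^*=U(\cos\Theta)V^H$, where $\Theta=\Theta(X,X^*)$, we may therefore assume that $X^HX^*=V(\cos\Theta)V^H$.

Put $\Delta:=X^*-X$ and $\Gamma:=\Lambda^*-\Lambda$. Multiplying out gives

$$
\Delta^H\Delta=-2X^H\Delta=2V(I-\cos\Theta)V^H, \tag{9}
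$$

a matrix of norm $2(1-\cos\theta)\le\theta^2$. In particular, $\|\Delta\|\le\theta$. Also $\Gamma=\mathcal O(\theta)$ by (8), because $Y\mapsto Y^HH(Y)Y$ is Lipschitz near $X^*$. By item (a) and continuity, $\mathcal L(X,\Lambda)$ thus has a uniformly bounded inverse once $\delta$ is small, and (5) has a unique solution $(E,D)$. By linearity,

$$
\mathcal L(X,\Lambda)[\Delta-E,\ \Gamma-D]
=\begin{bmatrix}F(X,\Lambda)+\mathbf DF(X,\Lambda)[\Delta,\Gamma]\\ -X^H\Delta\end{bmatrix}
=\mathcal O(\theta^2). \tag{10}
$$

Here the lower block is $\mathcal O(\theta^2)$ by (9). The upper block is the first-order Taylor approximation of $F(X^*,\Lambda^*)=0$. It is $\mathcal O(\theta^2)$ because $\mathbf DF$ is Lipschitz near $(X^*,\Lambda^*)$, by (4) and Assumption 1(i).

Applying the inverse in (10) gives $X^*-(X+E)=\Delta-E=\mathcal O(\theta^2)$. Finally, (3), (6), and ${X_\perp^*}^HX^*=0$ yield

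$$
\sin\|\Theta(X_{\rm next},X^*)\|
=\big\|{X_\perp^*}^H(E-\Delta)(I+E^HE)^{-1/2}\big\|
\le\|E-\Delta\|=\mathcal O(\theta^2). \tag{11}
$$

Since $t\le\frac\pi2\sin t$ on $[0,\pi/2]$, this proves item (b). ∎

The same proof applies to real NEPv, with real matrices and orthogonal $Q$ throughout.

**Remark 1 (Comparison with the original proof).** Both proofs use item (a), aligned bases, a Taylor expansion, and a bounded inverse. The proof in [6] needs four further ingredients:

1. an exact correction $E_*=X^*(X^HX^*)^{-1}-X$ with $\operatorname{orth}(X+E_*)=X^*$; see [6, Lem. 6];
2. the identity $\|E_*\|=\|\tan\Theta(X,X^*)\|$ from [11];
3. an expansion of $\operatorname{orth}(X+E_*)$, which is substituted into $H$ and into the residual;
4. a Lipschitz estimate for the polar factor, to compare $\operatorname{orth}(X+E)$ with $\operatorname{orth}(X+E_*)$.

The identity (9) replaces the first three, since it supplies both the size of the error and its defect in the constraint. The fourth is replaced by $\|(I+E^HE)^{-1/2}\|\le1$. Moreover, we rotate the iterate and keep the solution fixed, so all estimates take place near the single point $(X^*,\Lambda^*)$.

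**Remark 2 (Relation to the singular Jacobian).** Write (1) as $G(X,\Lambda)=0$ with $G=\big(F,\tfrac12(I-X^HX)\big)$. The lower block of $\mathbf DG(X,\Lambda)[E,D]$ is $-\tfrac12(X^HE+E^HX)$, which equals $-X^HE$ whenever $X^HE$ is Hermitian. By (9), the invertible operator $\mathcal L$ and the singular Jacobian $\mathbf DG$ therefore agree on the error $(\Delta,\Gamma)$. The Taylor step in the textbook proof of Newton's method uses the Jacobian in this direction only, and (10) is precisely that step.

### 3.2 Repeated Corrections

Theorem 1 describes one step. It can be applied repeatedly if $\Lambda$ is reset to $X^HH(X)X$ each time. If $\Lambda_{\rm next}=\Lambda+D$ is kept, the theorem does not assert that (8) holds again. This case is covered by measuring both errors together, through

$$
e(X,\Lambda):=\|\Theta(X,X^*)\|+\|\Lambda-X^HH(X)X\| .
$$

**Corollary 1.** *Under (2) and Assumption 1, there are $\delta',C'>0$ with the following property. For every $(X,\Lambda)\in\mathbb U^{n,k}\times\mathbb C^{k,k}$ with $e(X,\Lambda)\le\delta'$, equation (5) has a unique solution, and*

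$$
e(X_{\rm next},\Lambda_{\rm next})\le C'\,e(X,\Lambda)^2 .
$$

*Hence, if initially $e\le\min\{\delta',1/(2C')\}$, then the iteration (5)–(6) is well defined and $e\to0$ quadratically.*

*Proof.* The change of basis in the preceding proof takes $(X_{\rm next},\Lambda_{\rm next})$ to $(X_{\rm next}Q,Q^H\Lambda_{\rm next}Q)$. It preserves both values of $e$, so we may again assume (9). Write $e=e(X,\Lambda)$. Then $\|\Delta\|\le e$ and $\Gamma=\mathcal O(e)$. For small $e$, the inverse of $\mathcal L(X,\Lambda)$ is again uniformly bounded, and (10) and (11) hold with $\mathcal O(e^2)$ on the right. Thus

$$
X+E=X^*+\mathcal O(e^2),\qquad
\Lambda_{\rm next}=\Lambda^*+\mathcal O(e^2),\qquad
\|\Theta(X_{\rm next},X^*)\|=\mathcal O(e^2).
$$

Since $E=\Delta+\mathcal O(e^2)=\mathcal O(e)$, we have $(I+E^HE)^{-1/2}=I+\mathcal O(e^2)$, and so $X_{\rm next}=X^*+\mathcal O(e^2)$. It follows that

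$$
X_{\rm next}^HH(X_{\rm next})X_{\rm next}=\Lambda^*+\mathcal O(e^2)=\Lambda_{\rm next}+\mathcal O(e^2),
$$

which proves the inequality. The last assertion follows by induction, as each step at least halves $e$. ∎

## 4 Concluding Remarks

We gave a short proof of the local convergence theorem of Lu, Werner, and Bai for unitarily invariant NEPv, assuming a Lipschitz continuous derivative and a nondegenerate solution. Once the iterate is aligned with the solution, the identity (9) reduces the analysis to the usual error equation of Newton's method. The eigengap and the self-adjointness of $\mathcal Q^*$ play no role, and its positive definiteness is used only through injectivity. As in [6, Thm. 1], the result is local and concerns exact solves of the correction equation.
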